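# Using Black-Box Embeddings for Causal Inference in Networks with Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study treatment effect estimation when a network both reveals hidden confounders and transmits effects between units. Veitch, Wang and Blei give conditions under which a doubly robust estimator built on network embeddings is asymptotically normal. Their theorem excludes contagion and requires the learned embeddings to be almost pairwise independent. We remove both restrictions. Contagion may be nonlinear, unknown and of unlimited range, as long as total influence is bounded. We need no condition on neighborhood growth, and no stability or complexity condition on the predictor. The method withholds a small fraction of the training labels and slightly randomizes the rest. With $K$ folds and prediction errors $r_g,r_Q$, the estimator is within $O(r_gr_Q+(r_g+r_Q)/\sqrt K)$ of the oracle that knows the nuisance parameters. A matching lower bound shows that this rate is sharp for cross-fitting, for every $K$.

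## 1 Introduction

We study the estimation of a treatment effect from a single observed network. The network plays two roles: (i) it is a proxy for confounders that were never measured, and (ii) it carries the consequences of one unit's treatment to other units.

**Example 1.1.** A vaccine is offered in a town. Health-conscious people accept it more often, are healthier anyway, and tend to befriend one another. The friendship graph therefore says something about this unrecorded trait. But vaccinating one person also improves the health of her friends, of their friends, and so on. We want a confidence interval for the average effect of the vaccine on its recipient.

Veitch, Wang and Blei [VWB19] address the first role. They train a semi-supervised embedding model on the whole network and on the labels outside a held-out fold. They then plug its predictions into a doubly robust estimator. Their Theorem 5.1 asserts asymptotic normality when the predictions are consistent and the product of the two errors is $o(n^{-1/2})$. It assumes i.i.d. units, and hence no contagion. It also assumes covariances of order $o(1/n)$ between functions of different embeddings. They leave contagion as an open direction.

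The obstacle is that, under contagion, a held-out treatment leaves traces in the training outcomes. A black-box predictor may pick these up. The usual remedy deletes all training labels that depend on the fold. When contagion has unlimited range, this deletes every label.

Our starting point is that independence is more than we need. Suppose a few training labels are dropped at random and a little noise is added to the others. Then the average output of *any* predictor is smooth in the Euclidean sense, with a constant proportional to its own error. So only the Euclidean norm of the remaining dependence matters. A nonnegative vector with bounded sum has Euclidean norm $O(K^{-1/2})$ once its $K$ largest entries are removed, whatever the geometry of the graph.

This paper provides:

- a cross-fitting procedure with a finite-sample guarantee for every predictor under long-range contagion;
- asymptotic normality and a consistent variance estimator, with no assumption on dependence between embeddings;
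- a matching lower bound, which shows that $K\gg n(r_g+r_Q)^2$ folds are needed in the worst case.

## 2 Related Work

**Networks as proxies.** We build on the reduction of causal estimation to semi-supervised prediction in [VWB19], which adapts double machine learning [CCD+18]. Cristali and Veitch [CV22] use embeddings to estimate peer influence.

**Cross-fitting on networks.** The two closest methods use exact independence to handle arbitrary learners. Emmenegger et al. [ESEB25] delete the neighbors of a fold in a dependency graph of maximal degree $o(n^{1/4})$. Yu, Zhao and Liu [YZL26] treat experiments with one-step interference. They let $K$ grow with the degree, and they require $K\log K$ times an aggregate squared prediction error to vanish. Neither method applies when all outcomes are dependent. In our bound, a larger $K$ relaxes the accuracy requirement. See also [Gra26] on fold design, and [BLH26], who argue that folds which ignore correlation often suffice. Theorem 6.1 shows that a fixed number of folds cannot suffice for all semi-supervised predictors.

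**Long-range dependence.** Leung and Loupos [LL22] study graph neural networks when dependence decays quickly relative to neighborhood growth. Cao and Leung [CL25] avoid cross-fitting by combining such a condition with stability of the learner. They describe the general modification of cross-fitting for dependent data as an open question. We answer it for models with bounded total influence, using neither condition.

**Stability through randomization.** Subsampling is known to stabilize arbitrary algorithms [SBW24]; see also [BS26]. The smoothing effect of Gaussian noise is also well known [CRK19], and [CSA22] use stability for debiased estimation with i.i.d. data. Our Lemma A.1 is a result of this kind for unobserved shocks that move all the labels at once. Lemma A.2 uses the divergence identity of discrete Malliavin calculus [DH19] and a reverse Poincaré argument. Our variance estimator is of network HAC type [KMS21].

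## 3 Setup

We observe a network $G$ on $n$ units. Unit $i$ has a label $(T_i,Y_i)$, consisting of a binary treatment and a real outcome. It also has unobserved attributes $Z_i$. The joint law of $Z=(Z_i)$ and $G$ is unrestricted. Unless stated otherwise, all probabilities are conditional on $(Z,G)$. Define
$$
g_i=\mathrm P(T_i=1),\qquad Q_i(t)=\mathbb E[Y_i\mid T_i=t],\qquad \psi_n=\frac1n\sum_i\{Q_i(1)-Q_i(0)\}.
$$

Suppose that, given $(Z,G)$, the treatments are independent of each other and of all other causes of the outcomes. Then $\psi_n$ is the average direct effect of [SAH21]. Peer effects fit the same notation: let $T_i$ indicate that a designated friend of $i$ is treated. In the i.i.d. setting of [VWB19], $g_i=g(Z_i)$ and $Q_i(t)=Q(t,Z_i)$.

An oracle that knows the nuisance parameters can compute the A-IPTW estimator
$$
\psi^*=\psi_n+\frac1n\sum_i\varphi_i,\qquad \varphi_i=H_i\{Y_i-Q_i(T_i)\},\qquad H_i=\frac{T_i}{g_i}-\frac{1-T_i}{1-g_i}.
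$$
It is unbiased for $\psi_n$. We write $\sigma_n^2=n\operatorname{Var}(\psi^*)$.

## 4 Estimation

The procedure uses a *proximity matrix* $M$ computed from $G$. This is a symmetric nonnegative matrix with row sums at most one.

**Example 4.1.** Let $d_i$ be the degree of $i$. On any graph we may take $P_{ij}=1[i\sim j]/\max(d_i,d_j)$. If $d_{\max}/d_{\min}$ is bounded, we may instead take $P_{ij}=1[i\sim j]/d_i$. In both cases all powers of $P$ have row sums at most one and uniformly bounded column sums. (In the second case, use $\sum_i d_i(P^t)_{ij}=d_j$.) Put $\Pi=\sum_{t\ge0}(t+1)^{-2}P^t$, and let $M$ be $\Pi\Pi^\top$ divided by its largest row sum.

Fix $\alpha\in(0,1/8]$ and $2\le K\le n$. Without looking at the labels, partition the units into folds $I_1,\dots,I_K$ of size at most $\lceil n/K\rceil\le 2n/K$. We condition on this partition. For each fold $a$, do the following with fresh randomness.

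1. **Buffer.** Withhold the labels in
$$B_a=I_a\cup\{j: M_{ij}>2/(\alpha K)\text{ for some }i\in I_a\}.$$
Each $i$ adds at most $\alpha K/2$ units, so $|B_a\setminus I_a|\le\alpha n$.
2. **Thin.** Drop each remaining label independently with probability $\alpha$.
3. **Jitter.** Replace each retained label by $(T_j,Y_j+\alpha W_{aj})$, where the $W_{aj}$ are independent standard normals.
4. **Predict.** Run any algorithm, possibly randomized, on these labels and the *entire* network. Record its predictions $\hat g_i,\hat Q_i(0),\hat Q_i(1)$ for $i\in I_a$.

The last step may be the jointly trained embedding model of [VWB19].

**The estimator.** Let $\hat\varphi_i$ be $\varphi_i$ with the predictions in place of $g_i$ and $Q_i$. It uses the original outcome $Y_i$. For a threshold $\gamma\in(0,1)$, let $\mathcal E=\{(i,j):i=j\text{ or }M_{ij}>\gamma\}$. Set
$$
\hat\psi=\frac1n\sum_i\{\hat Q_i(1)-\hat Q_i(0)+\hat\varphi_i\},\qquad
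\hat\sigma^2=\frac1n\sum_{(i,j)\in\mathcal E}\hat\varphi_i\hat\varphi_j. \tag{4.1}
$$

## 5 Validity

We state the assumptions and the theorem first, and explain them afterwards. The constants $\kappa\ge1$, $\varepsilon>0$ and $\alpha$ do not depend on $n$.

**Assumption 1 (shocks).** There are mutually independent random elements $U_1,\dots,U_N$ and pairs $\eta_i=(\eta_i(0),\eta_i(1))$, $i\le n$, such that
$$T_i=T_i(U),\qquad Y_i=Q_i(T_i)+\zeta_i(U)+\eta_i(T_i),$$
with $\mathbb E\eta_i(t)=0$ and $\mathbb E\eta_i(t)^2\le\kappa^2$.

**Assumption 2 (bounded total influence).** There is a nonnegative $n\times N$ matrix $\Gamma$, with all row and column sums at most $\kappa$, such that
$$|T_i(u)-T_i(u')|\le\Gamma_{ik},\qquad|\zeta_i(u)-\zeta_i(u')|\le\Gamma_{ik}$$
whenever $u,u'$ differ only in coordinate $k$. Moreover, $(\Gamma\Gamma^\top)_{ij}\le\kappa^2M_{ij}$ for $i\ne j$.

**Assumption 3 (overlap).** All $g_i$ and $\hat g_i$ lie in $[\varepsilon,1-\varepsilon]$.

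The prediction errors are
$$
r_g^2=\frac1n\sum_i\mathbb E(\hat g_i-g_i)^2,\qquad r_Q^2=\max_t\frac1n\sum_i\mathbb E\{\hat Q_i(t)-Q_i(t)\}^2,\qquad r=r_g+r_Q .
$$

**Assumption 4 (accuracy).** $r_gr_Q=o(n^{-1/2})$ and $nr^2/K\to0$.

The last assumption concerns only the oracle. Let $\mathbb E_k$ integrate out $U_k$, let $D_k=\mathrm{Id}-\mathbb E_k$, and let $\|\cdot\|$ be the $L^2$ norm. Let $A_i$ be the set of shocks on which $T_i$ depends, and put $\tau_i=\mathbb E[H_i\zeta_i\mid U_k,\ k\notin A_i]$. This is the amount by which the other shocks modify the treatment effect of unit $i$.

**Assumption 5 (oracle regularity).** $\sigma_n\ge\varepsilon$, $\mathbb E\eta_i(t)^4\le\kappa^4$, and for every sequence $\delta_n\to0$,
$$\omega_n(\delta_n):=\frac1n\sum_{i,k}\min(\|D_k\tau_i\|,\delta_n)\to0 .$$

**Theorem 5.1.** *Let Assumptions 1–3 hold.*

*(a) There is $C=C(\kappa,\varepsilon,\alpha)$ such that, for all $2\le K\le n$ and every predictor, $\sigma_n\le C$ and*
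$$
\mathbb E|\hat\psi-\psi^*|\le C\Big(r_gr_Q+\frac{r_g+r_Q}{\sqrt K}\Big). \tag{5.1}
$$

*(b) If Assumptions 4 and 5 also hold, then $\sigma_n^{-1}\sqrt n(\hat\psi-\psi_n)\xrightarrow{d}\mathcal N(0,1)$.*

*(c) If in addition $\gamma\to0$ and $(r+n^{-1/2})/\gamma\to0$, then $\hat\sigma^2/\sigma_n^2\to1$ in probability. Wald intervals therefore have asymptotically exact coverage.*

The proof is in Appendix A. Without contagion, the procedure of [VWB19] needs no modification. A routine conditioning argument, also in Appendix A, removes their assumption on dependence between embeddings and their moment conditions of order $q>4$.

**Proposition 5.2.** *In this statement probabilities are unconditional. Let $(Y_i,T_i,Z_i)$ be i.i.d., with the labels independent of $G$ given $Z$. Suppose that Assumption 3 holds, $\operatorname{Var}(Y_1\mid T_1,Z_1)$ is bounded, and $Q(1,Z_1)-Q(0,Z_1)$ has mean $\psi$ and finite variance. Use a fixed number of folds, with no buffer, thinning or jitter. Suppose the realized root mean squared errors $\hat r_g,\hat r_Q$ are $o_P(1)$ and $\hat r_g\hat r_Q=o_P(n^{-1/2})$. Then*
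$$\sqrt n(\hat\psi-\psi)\xrightarrow{d}\mathcal N\big(0,\operatorname{Var}\{Q(1,Z_1)-Q(0,Z_1)+\varphi_1\}\big).$$

**Interpretation and significance.** Assumptions 1 and 2 replace the i.i.d. model, which is the case $U_i=T_i$, $\zeta=0$, $\Gamma=I$. Any shock may now affect any outcome. The analyst needs $M$, but not $\Gamma$, $\kappa$ or the contagion mechanism.

**Example 5.3 (nonlinear contagion).** Take $P,\Pi,M$ from Example 4.1. Let the treatments $T_i$ and disturbances $V_i$ be independent given $(Z,G)$, and let
$$Y_i=\mu_i\big(T_i,V_i,(PT)_i,(PY)_i\big).$$
The unknown functions $\mu_i$ may depend on $(Z,G)$ in any way. Suppose they have oscillation at most $L$ in each of the first two arguments, are $L$-Lipschitz in the third, and are $\theta$-Lipschitz in the fourth, with $\theta<1$. By contraction there is a unique solution. Changing $T_k$ or $V_k$ gives, entrywise,
$$|\Delta Y|\le\theta P|\Delta Y|+L(I+P)e_k,\qquad\text{hence}\qquad|\Delta Y|\le C_{L,\theta}\,\Pi e_k .$$
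In particular $|Q_i(1)-Q_i(0)|\le C_{L,\theta}\Pi_{ii}$. So Assumptions 1 and 2 hold with $U=(T,V)$ and $\Gamma$ a constant multiple of the block matrix $[\Pi,\ \Pi]$. One choice of $M$ covers every $\theta<1$, on sparse expanders and dense graphs alike.

With $K=n$, Assumption 4 asks only for consistency and the product rate, as in [VWB19]. If both errors are $o(n^{-1/4})$, then $\lceil\sqrt n\,\rceil$ fits are enough. The errors are those of the predictor as trained in Section 4. The next example shows that this training scheme is compatible with the required accuracy.

**Example 5.4 (clustered embeddings).** Suppose an unsupervised embedding partitions the units into cells of size at least $q$. Suppose the nuisance parameters are bounded and vary by at most $b$ within each cell. Predict by clipped cell averages of the training labels, separately in each arm for $Q$.

If every buffer leaves at least half of each cell, then $r=O(b+q^{-1/2})$. Indeed, among $v\ge q/2$ available units, the arm counts have mean at least $\varepsilon v/2$. The counts and the centered sums have variance $O(v)$ by (A.2) below. Chebyshev's inequality and clipping give the claim.

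The buffers have this property with probability tending to one if the folds are uniformly random, $K\ge16$ and $q\ge5K\log n$. To see this, fix a cell $\mathcal C$. Each unit excludes at most $K/8$ units, and is excluded by at most $K/8$. So $|B_a\cap\mathcal C|$ is bounded by a sum of terms in $[0,K/8]$, sampled without replacement, with mean at most $|\mathcal C|/4$. By the Chernoff–Hoeffding bound, it exceeds $|\mathcal C|/2$ with probability at most $e^{-2|\mathcal C|/(3K)}\le n^{-3}$. Thus Assumption 4 holds with $K=\lceil\sqrt n\,\rceil$ when $b=o(n^{-1/4})$.

The condition on $\omega_n$ in Assumption 5 is automatic without contagion. In Example 5.3 it holds at any degree if the $\mu_i$ are affine, since then $\tau_i=0$. It also holds for nonlinear $\mu_i$ when degrees are at most a constant $d$, since $\sum_k\min(\Pi_{ik},\delta)\le\delta(d+1)^R+1/R$ for every integer $R\ge1$.

Some such condition is needed for normality. Take fair independent treatments, standard normal private noise, and $Y_i=T_i|n^{-1}\sum_j(2T_j-1)|+\eta_i(T_i)$. The oracle's limit is then a normal plus an independent centered half-normal. Part (a) applies even in this case.

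**Scope.** Influence in Assumption 2 is worst-case. Shocks that propagate must therefore have bounded effects, and each treatment can depend on only boundedly many shocks. Long-range threshold cascades, which [LL22] allow under their decay conditions, are not covered. Neither is arbitrary dependence within neighborhoods of growing size.

We measure errors against the nuisance parameters given the full $Z$. This is the case treated in the proof in [VWB19]. Their statement also allows a coarsening $\lambda(Z)$, but it fails in that generality. Let $Z_i$ be a fair bit, let $G$ be the clique on $\{i:Z_i=1\}$, let $g(z)=1/4+z/2$, and let $Y_i$ be independent standard normal noise. A constant $\lambda$ is admissible. The embeddings $\hat\lambda_i=1[d_i>0]$, with $\hat g_i=1/2$ and $\hat Q_i(t)=n^{-1/4}(2\hat\lambda_i-1)$, satisfy all their assumptions. The bias is nevertheless asymptotic to $-n^{-1/4}$.

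## 6 Sharpness

Two questions remain. Could a better choice of folds reduce the number of fits? And could any of the three modifications of the training data be omitted? The answer to both is no.

### 6.1 The number of folds

A *$K$-fold scheme* draws a partition $I_1,\dots,I_K$ and training sets $S_a$ disjoint from $I_a$. It may use the network, but not the labels. It trains on $(T_j,Y_j+\alpha W_{aj})_{j\in S_a}$ for some $\alpha\in[0,1]$, and reports $\hat\psi$ from (4.1). Fix $c\in(0,1)$, and let $p$ be the probability that every $S_a$ has at least $cn$ elements. Both ordinary cross-fitting and our procedure have $p\to1$ with $c=1/4$.

**Theorem 6.1.** *For all $2\le K\le n$, there are a network and a law satisfying Assumptions 1, 2 and 5, with $\kappa=2$, $g_i=1/2$ and $Q_i=0$, for which the following holds. For every $K$-fold scheme and all $x,y\in(0,1/4]$, some predictor with $\hat g_i\in[1/4,3/4]$, $r_g\le x$ and $r_Q\le y$ has*
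$$
|\mathbb E(\hat\psi-\psi^*)|\ge c'p\Big(xy+\frac{x+y}{\sqrt K}\Big),
$$
*where $c'>0$ depends only on $c$. If $p\to1$ and $ny^2/K\to\infty$, then some predictor with $r_g=0$ and $r_Q\le y$ has $\sqrt n|\hat\psi-\psi_n|\to\infty$ in probability.*

The proof is in Appendix B. So (5.1) is sharp up to a constant. In particular, under contagion the fixed-$K$ estimator of [VWB19] can fail at any accuracy slower than $n^{-1/2}$, even with known propensity scores. The theorem concerns cross-fitted A-IPTW estimators; it is not a minimax bound over all estimators.

### 6.2 The three modifications

In each example the treatments are fair and independent, $\hat g_i=1/2$, $r_Q\le y$ and $K=n$. Write $s_i=2T_i-1$.

**Without the buffer.** Use the law and the first predictor of Appendix B on a perfect matching, with $\Delta=1$. The bias has order $y$ by (B.2).

**Without thinning.** Take $Y_i=0$, $M=I$ and the parity predictor $\hat Q_i(t)=y\prod_{j\ne i}s_j$. Then $|\hat\psi-\psi^*|=2y$.

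**Without jitter.** On the complete graph, let every outcome equal $n^{-1}\sum_k2^{-k}T_k$. A single training outcome reveals all the treatments. The predictor $\hat Q_i(t)=Q_i(t)+ys_i$ then gives $\hat\psi-\psi^*=-2y$.

## A Proof of Main Result

**Notation and basic facts.** The constant $C$ depends only on $\kappa,\varepsilon,\alpha$. For a vector $c$, we write $|c|$ for its Euclidean norm and $\operatorname{abs}(c)$ for its entrywise absolute value. By the Schur test, $|\Gamma w|\le\kappa|w|$ and $|\Gamma^\top c|\le\kappa|c|$.

Assumption 1 gives $\mathbb E[\zeta_i\mid T_i]=0$. Since $\zeta_i$ has oscillation at most $\kappa$, it follows that $|\zeta_i|\le\kappa$. If $k\in A_i$ then $\Gamma_{ik}\ge1$. Hence $J_k=\{i:k\in A_i\}$ has at most $\kappa$ elements.

The operators $\mathbb E_k$ and $D_k$ are commuting orthogonal projections. Every square-integrable $X(U)$ has the orthogonal Hoeffding decomposition $X=\sum_{S\subseteq[N]}X_S$, where $X_S=\prod_{k\in S}D_k\prod_{k\notin S}\mathbb E_kX$. Since $D_kX=\sum_{S\ni k}X_S$,
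$$
|\operatorname{Cov}(X,X')|\le\sum_k\|D_kX\|\|D_kX'\|,\qquad \|X-\mathbb E[X\mid U_A]\|^2\le\sum_{k\notin A}\|D_kX\|^2. \tag{A.1}
$$
If $X_S=0$ for all $S$ disjoint from a given set, then the first sum may be restricted to that set. Also, if $\|D_kX_i\|\le C\Gamma_{ik}$ for all $i,k$, then for every $V\subseteq[n]$,
$$
\operatorname{Var}\sum_{i\in V}X_i\le C\sum_k\Big(\sum_{i\in V}\Gamma_{ik}\Big)^2\le C|V|. \tag{A.2}
$$

**Proof of Theorem 5.1.**

**Step 1 (main step).** Put $X_i=H_i\zeta_i$, so that $\varphi_i=X_i+H_i\eta_i(T_i)$. Changing $U_k$ changes $X_i$ by at most $C\Gamma_{ik}$. The terms $H_i\eta_i(T_i)$ are centered and independent given $U$. So (A.2) gives $\sigma_n\le C$.

Fix an arm $t$. Write $\iota_i=1[T_i=t]$ and $\pi_i=\mathbb E\iota_i$. Let $\hat\pi_i$ be the corresponding prediction, and let $e_i=\hat Q_i(t)-Q_i(t)$. Up to sign, unit $i$ and arm $t$ contribute the following to $n(\hat\psi-\psi^*)$:
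$$
\iota_i\{\zeta_i+\eta_i(t)\}\Big(\frac1{\hat\pi_i}-\frac1{\pi_i}\Big)-(\iota_i-\pi_i)\frac{e_i}{\hat\pi_i}+\frac{(\hat\pi_i-\pi_i)e_i}{\hat\pi_i}. \tag{A.3}
$$
By Cauchy–Schwarz, the sum of the last terms has expected absolute value at most $nr_gr_Q/\varepsilon$. Part (a) therefore follows from this claim.

*Claim.* Let $f_i$ be any function of the training data and random seed of the fold containing $i$, and put $\rho^2=n^{-1}\sum_i\|f_i\|^2$. For each of the three choices $\xi_i=\iota_i\zeta_i$, $\xi_i=\iota_i-\pi_i$ and $\xi_i=\iota_i\eta_i(t)$,
$$
\mathbb E\Big|\sum_i\xi_if_i\Big|\le Cn\rho/\sqrt K. \tag{A.4}
$$

Steps 2–4 prove the claim. We may assume $\rho<\infty$, and we use $\sqrt n\le n/\sqrt K$ freely.

**Step 2 (averaging the randomization).** Let $F_i=\mathbb E[f_i\mid U,\eta]$. In all three cases $\|\xi_if_i\|\le C\|f_i\|$. For the first two, $\xi_i$ is bounded. For the third, $\eta_i$ is independent of $f_i$. Given $(U,\eta)$, the fits for different folds are independent. Therefore
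$$
\Big\|\sum_i\xi_i(f_i-F_i)\Big\|^2\le\sum_a\Big\|\sum_{i\in I_a}\xi_if_i\Big\|^2\le\frac{2n}K\sum_i\|\xi_if_i\|^2\le\frac{Cn^2\rho^2}K .
$$
It remains to bound $\sum_i\xi_iF_i$.

We first treat $\xi_i=\iota_i\eta_i(t)$. Construct $f_i^\circ$ like $f_i$, but let all folds share one noise vector, one seed, and one vector $(R_j)_{j\le n}$ of Bernoulli$(\alpha)$ drop indicators. Then $F_i=\mathbb E[f_i^\circ\mid U,\eta]$. Unit $i$ lies in the buffer of its own fold, so $f_i^\circ$ does not depend on $R_i$. Hence
$$
\sum_i\xi_iF_i=\alpha^{-1}\,\mathbb E\Big[\sum_iR_i\,\iota_i\eta_i(t)f_i^\circ\;\Big|\;U,\eta\Big].
$$
Condition the inner sum on $U$, the shared randomness, and $\{\eta_j:R_j=0\}$. This fixes every $f_i^\circ$ and leaves independent centered summands. By Jensen's inequality, $\|\sum_i\xi_iF_i\|^2\le Cn\rho^2$. This proves (A.4) in the third case.

**Step 3 (the averaged predictor is stable).** In this step and the next we condition on $\eta$, so that $F_i$ is a function of $U$.

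**Lemma A.1.** *For every $i$,*
$$
\sum_k\|D_kF_i\|^2\le C\|f_i\|^2,\qquad\sum_k\Gamma_{ik}\,\mathbb E|D_kF_i|\le C\|f_i\|/\sqrt K .
$$

*Proof.* Let $i\in I_a$ and $V=[n]\setminus B_a$. Let $\Gamma_V$ consist of the rows of $\Gamma$ in $V$. Let $\mathsf E$ denote expectation over this fold's drop indicators $R$, noise $W$ and seed. Write $f(u)$ for $f_i$ when $U=u$. Then $F_i(u)=\mathsf Ef(u)$. Put $m(u)^2=\mathsf Ef(u)^2$, which is finite for almost every $u$.

For $v\in\mathbb R^V$ with $|v_j|\le\Gamma_{jk}/\alpha$ for all $j$, define
$$
\Lambda_{k,v}=\exp\big(\langle v,W\rangle-|v|^2/2\big)\prod_{j\in J_k\cap V}\frac{R_j}\alpha,\qquad b_k(u)=\sup_v\big|\mathsf E[f(u)(\Lambda_{k,v}-1)]\big| .
$$
Note that $\mathsf E\Lambda_{k,v}=1$. The supremum is measurable, by continuity in $v$.

Suppose $u,u'$ differ only in coordinate $k$, and set $v_j=\{\zeta_j(u')-\zeta_j(u)\}/\alpha$. Only the treatments in $J_k$ can differ between $u$ and $u'$. When all labels in $J_k\cap V$ are dropped, the training data at $(u',W)$ thus equal the training data at $(u,W+v)$. The Gaussian change of measure gives $\mathsf E[f(u')\Lambda_{k,0}]=\mathsf E[f(u)\Lambda_{k,v}]$. It follows that $|F_i(u)-F_i(u')|\le b_k(u)+b_k(u')$, and so
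$$
|D_kF_i|\le b_k+\mathbb E_kb_k. \tag{A.5}
$$

Next, for any admissible $v$ and $v'$,
$$
\mathsf E[\Lambda_{k,v}\Lambda_{l,v'}]=\exp\big(\langle v,v'\rangle+|J_k\cap J_l\cap V|\log(1/\alpha)\big).
$$
The exponent has absolute value at most $C(\Gamma_V^\top\Gamma_V)_{kl}$, and $(\Gamma_V^\top\Gamma_V)_{kl}\le\kappa^2$. Hence
$$|\mathsf E[(\Lambda_{k,v}-1)(\Lambda_{l,v'}-1)]|\le C(\Gamma_V^\top\Gamma_V)_{kl}.$$
Let $w\in\mathbb R^N$ be nonnegative. Apply Cauchy–Schwarz to $\mathsf E[f(u)\sum_k\pm w_k(\Lambda_{k,v^{(k)}}-1)]$, and take the supremum over the signs and the vectors $v^{(k)}$. This gives, simultaneously for all such $w$,
$$
\sum_kw_kb_k(u)\le C\,m(u)\,|\Gamma_Vw| . \tag{A.6}
$$
The choice $w_k=b_k(u)$ gives $\sum_kb_k(u)^2\le Cm(u)^2$. For the choice $w_k=\Gamma_{ik}$, the definition of the buffer gives
$$
|\Gamma_Vw|^2=\sum_{j\notin B_a}(\Gamma\Gamma^\top)_{ij}^2\le\kappa^4\sum_{j\notin B_a}M_{ij}^2\le\frac{2\kappa^4}{\alpha K}.
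$$
Both assertions follow by integrating over $u$ and using (A.5). ∎

**Step 4 (integration by parts).**

**Lemma A.2.** *Let $\xi(U)\in\mathbb R^n$ have mean zero, and suppose that changing $U_k$ changes $\xi_i$ by at most $\Gamma_{ik}$. For every square-integrable $F(U)\in\mathbb R^n$,*
$$
\mathbb E|\langle\xi,F\rangle|\le\kappa\Big(6\,\mathbb E|F|^2+2\sum_l\mathbb E|D_lF|^2\Big)^{1/2}+\sum_{i,k}\Gamma_{ik}\,\mathbb E|D_kF_i| .
$$

*Proof.* For $0\le p\le1$, let $\mathsf N_p^k=\prod_{l\ne k}(\mathbb E_l+pD_l)$. This operator keeps each coordinate $l\ne k$ with probability $p$, and otherwise redraws it. The full product $\prod_l(\mathbb E_l+pD_l)$ equals $\mathbb E$ at $p=0$ and the identity at $p=1$. Differentiating it in $p$ gives
$$
\xi=\sum_kh_k,\qquad h_k=\int_0^1\mathsf N^k_pD_k\xi\,dp .
$$
We have $\mathbb E_kh_k=0$ and $|(h_k)_i|\le\Gamma_{ik}$.

Fix $u$ and $c\in\mathbb R^n$. The function $\phi=\langle D_k\xi,c\rangle$ is bounded by $(\Gamma^\top\operatorname{abs}(c))_k$. Write $\mathsf N_p^k\phi(u)=\mathbb E\phi(\tilde u)$, where $\tilde u$ is the partly redrawn point. Let $\beta_l$ indicate that coordinate $l$ is kept. For $l\ne k$,
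$$
D_l\mathsf N^k_p\phi(u)=p\big\{\mathbb E[\phi(\tilde u)\mid\beta_l=1]-\mathbb E[\phi(\tilde u)\mid\beta_l=0]\big\}
=\sqrt{\frac p{1-p}}\;\mathbb E\Big[\phi(\tilde u)\frac{\beta_l-p}{\sqrt{p(1-p)}}\Big].
$$
The standardized $\beta_l$ are orthonormal, and $\int_0^1\sqrt{p/(1-p)}\,dp=\pi/2$. The inequalities of Bessel and Minkowski give
$$
\sum_{l\ne k}\langle D_lh_k(u),c\rangle^2\le\frac{\pi^2}4\big(\Gamma^\top\operatorname{abs}(c)\big)_k^2 . \tag{A.7}
$$
This holds for all $u$ and $c$, so we may use it with $c=F(u)$.

Now let $L_k=\langle h_k,F\rangle$, so that $\langle\xi,F\rangle=\sum_k\mathbb E_kL_k+\sum_kD_kL_k$. Since $\mathbb E_kh_k=0$, we have $\mathbb E_kL_k=\mathbb E_k\langle h_k,D_kF\rangle$. The expected absolute value of the first sum is therefore at most the last term in the lemma.

For the second sum, the projections commute, so
$$
\Big\|\sum_kD_kL_k\Big\|^2=\sum_{k,l}\mathbb E[(D_lD_kL_k)(D_kD_lL_l)]\le\sum_k\|L_k\|^2+\sum_{k\ne l}\|D_lL_k\|^2 .
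$$
Here $\sum_k\|L_k\|^2\le\kappa^2\mathbb E|F|^2$. The variable $\langle\mathbb E_lh_k,\mathbb E_lF\rangle$ does not depend on $U_l$. Subtracting it from $L_k$ shows that
$$
\|D_lL_k\|^2\le2\|\langle D_lh_k,F\rangle\|^2+2\|\langle\mathbb E_lh_k,D_lF\rangle\|^2 .
$$
By (A.7), the first terms sum to at most $(\pi^2/2)\kappa^2\mathbb E|F|^2$. Since $|(\mathbb E_lh_k)_i|\le\Gamma_{ik}$, the second terms sum to at most $2\kappa^2\sum_l\mathbb E|D_lF|^2$. Finally, $1+\pi^2/2<6$. ∎

The first two choices of $\xi$ in the claim satisfy the hypothesis of Lemma A.2 after division by $1+\kappa$. Combine the two lemmas, and average over $\eta$ using Jensen's inequality. This gives
$$
\mathbb E\Big|\sum_i\xi_iF_i\Big|\le C\sqrt n\,\rho+Cn\rho/\sqrt K .
$$
This proves (A.4), and hence part (a).

**Step 5 (normality).** By (a) and Assumption 4, it suffices to treat $\sum_i\varphi_i$. Write $X_i=\tau_i+\chi_i$. Both $\|D_k\tau_i\|$ and $\|D_k\chi_i\|$ are at most $C\Gamma_{ik}$. Moreover, $(\chi_i)_S=0$ unless $S$ meets $A_i$.

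Let $\delta=n^{-1/20}$ and $N_i=\{k:\Gamma_{ik}\ge\delta\}\supseteq A_i$. Put $\tau_i'=\tau_i-\mathbb E[\tau_i\mid U_{N_i}]$, and define $\chi_i'$ in the same way. By (A.1), $\|\tau'_i\|^2$ and $\|\chi'_i\|^2$ are at most $C\sum_{k\notin N_i}\Gamma_{ik}^2\le C\delta$. Hence
$$
\|D_k\tau_i'\|\le\min(\|D_k\tau_i\|,C\sqrt\delta),\qquad\|D_k\chi'_i\|\le C\min(\Gamma_{ik},\sqrt\delta).
$$
Since the column sums of $\Gamma$ are bounded,
$$
\Big\|\sum_i\tau'_i\Big\|^2\le\sum_k\Big(\sum_i\|D_k\tau_i'\|\Big)^2\le Cn\,\omega_n(C\sqrt\delta)=o(n).
$$
A set $S$ meets at most $\kappa|S|$ of the sets $A_i$. Therefore
$$
\Big\|\sum_i\chi'_i\Big\|^2\le\sum_S\kappa|S|\sum_i\|(\chi'_i)_S\|^2=\kappa\sum_{i,k}\|D_k\chi_i'\|^2\le Cn\sqrt\delta=o(n).
$$

We may thus replace $\varphi_i$ by $\bar\varphi_i=\varphi_i-\tau_i'-\chi_i'$, which is a function of $(U_{N_i},\eta_i)$. These variables are centered and have bounded fourth moments. Their sum has variance $v^2=n\sigma_n^2+o(n)$. They have dependency neighborhoods of size at most $D=1+(\kappa/\delta)^2=O(n^{1/10})$.

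By the local dependence theorem of [Ros11, Section 3.2], the Wasserstein distance from $v^{-1}\sum_i\bar\varphi_i$ to $\mathcal N(0,1)$ is at most an absolute constant times
$$
\frac{D^2}{v^3}\sum_i\mathbb E|\bar\varphi_i|^3+\frac{D^{3/2}}{v^2}\Big(\sum_i\mathbb E\bar\varphi_i^4\Big)^{1/2}=O(n^{-3/10}).
$$
This proves (b).

**Step 6 (variance estimation).** Let $\tilde\sigma^2=n^{-1}\sum_{\mathcal E}\varphi_i\varphi_j$. Each unit has at most $2/\gamma$ partners in $\mathcal E$, so the indicator matrix of $\mathcal E$ has operator norm at most $2/\gamma$. Since $\zeta_i$ is bounded and $\eta_i$ is independent of $\hat g_i$, we have $n^{-1}\sum_i\|\hat\varphi_i-\varphi_i\|^2\le Cr^2$. Thus $\mathbb E|\hat\sigma^2-\tilde\sigma^2|\le C(r+r^2)/\gamma\to0$.

By the fourth moment bound, redrawing $U_k$ changes $n\tilde\sigma^2$ by at most $C\gamma^{-1}\sum_i\Gamma_{ik}$ in $L^2$. Redrawing $\eta_i$ changes it by at most $C\gamma^{-1}$ in $L^2$. The Efron–Stein inequality gives $\operatorname{Var}\tilde\sigma^2\le C/(n\gamma^2)\to0$.

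Finally, $n(\sigma_n^2-\mathbb E\tilde\sigma^2)=\sum_{(i,j)\notin\mathcal E}\operatorname{Cov}(X_i,X_j)$. For these pairs, $(\Gamma\Gamma^\top)_{ij}\le\kappa^2M_{ij}\le\kappa^2\gamma$. There are three kinds of terms.

- For $\operatorname{Cov}(\tau_i,\tau_j)$, use (A.1) and $\min(\Gamma_{ik},\Gamma_{jk})\le\kappa\sqrt\gamma$. The absolute values sum to at most $Cn\,\omega_n(C\sqrt\gamma)$.
- For $\operatorname{Cov}(\chi_i,\tau_j)$, use (A.1) restricted to $k\in A_i$. For such $k$ we have $\Gamma_{jk}\le\kappa^2\gamma$. The absolute values sum to at most $Cn\,\omega_n(C\gamma)$.
- For $\operatorname{Cov}(\chi_i,\chi_j)$, only sets $S$ that meet both $A_i$ and $A_j$ contribute. By Cauchy–Schwarz,
$$|\operatorname{Cov}(\chi_i,\chi_j)|\le\Big(\sum_{k\in A_j}\|D_k\chi_i\|\Big)\Big(\sum_{k\in A_i}\|D_k\chi_j\|\Big)\le C(\Gamma\Gamma^\top)_{ij}^2\le C\gamma M_{ij}.$$
These terms sum to at most $C\gamma n$.

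All three sums are $o(n)$, which proves (c). ∎

**Proof of Proposition 5.2.** Use (A.3), with $Y_i-Q_i(t)$ in place of $\zeta_i+\eta_i(t)$. Fix a fold. Condition on $(Z,G)$, the labels outside the fold, and the algorithm's randomness. All embeddings and predictions for this fold are now constants, however dependent they were.

Within the fold, the first two terms of (A.3) are then centered and independent across units. Their total conditional variance is at most $Cn(\hat r_g^2+\hat r_Q^2)=o_P(n)$, so their sum is $o_P(\sqrt n)$. The third terms sum to at most $n\hat r_g\hat r_Q/\varepsilon=o_P(\sqrt n)$ in absolute value. As $K$ is fixed, $\hat\psi-\psi^*=o_P(n^{-1/2})$. Unconditionally, $\psi^*$ is an i.i.d. average with mean $\psi$ and finite variance, so the classical central limit theorem applies. ∎

## B Proof of the Lower Bound

**Step 1 (the network).** Let $d=\min(n,32K/c)$, and draw each edge independently with probability $d/n$. Consider disjoint sets $I,S$ with $|I|\ge n/(2K)$ and $|S|\ge cn$. The number of edges between them has mean at least $cd|I|$.

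If $d<n$, this mean is at least $16n$. By Chernoff's bound, the count is then below $cd|I|/2$ with probability at most $e^{-2n}$. If $d=n$, the count is deterministic. There are at most $3^n$ such pairs of sets, and $3^ne^{-2n}<1/2$. Also, $\sum_id_i^2\le4nd^2$ with probability at least $1/2$, by Markov's inequality. Fix a graph for which this degree bound holds and every count is at least $cd|I|/2$.

Put $\Delta=64d/c$, and delete all edges at vertices of degree greater than $\Delta$. This removes at most $\sum_id_i^2/\Delta\le cdn/16$ edges. Call the result $G$.

For $i\in I_a$, let $n_i$ be the number of neighbors of $i$ in $S_a$. The folds of size at least $n/(2K)$ cover at least $n/2$ units. So, whenever all $|S_a|\ge cn$,
$$
\sum_in_i\ge\frac{cd}2\cdot\frac n2-2\cdot\frac{cdn}{16}=\frac{cdn}8,\qquad\text{and hence}\qquad
\ell:=\frac{\sum_in_i}{n\Delta^{3/2}}\ge\frac{c''}{\sqrt K}, \tag{B.1}
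$$
where $c''>0$ depends only on $c$.

**Step 2 (the law).** Let the $T_i$ be fair and independent, and put $s_i=2T_i-1$. Let $P_{ij}=1[i\sim j]/\Delta$, which has operator norm at most one. Set $Y=Ps+\eta$, where the $\eta_i=\eta_i(0)=\eta_i(1)$ are independent standard normals. Then $Q_i=0$, $\tau_i=0$ and $\sigma_n\ge2$. The assumptions hold with $U=T$, $\Gamma=I+P$ and $M=\Gamma\Gamma^\top/4$.

**Step 3 (three predictors).** Condition on the folds and training sets.

*First predictor.* Let $\hat g_i=1/2$ and, for $i\in I_a$,
$$
\hat Q_i(0)=\hat Q_i(1)=\sum_j\Omega_{ij}(Y_j+\alpha W_{aj}),\qquad \Omega_{ij}=\frac{y}{\sqrt{3\Delta}}\,1[j\sim i,\ j\in S_a].
$$
The jittered outcomes are centered, and their covariance matrix has norm at most 3. So $r_Q\le y$. We have $\hat\psi-\psi^*=-(2/n)\sum_is_i\hat Q_i(1)$, and $\mathbb E[s_iY_j]=1/\Delta$ for $j\sim i$. Hence
$$
\mathbb E(\hat\psi-\psi^*)=-2y\ell/\sqrt3. \tag{B.2}
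$$

*Second predictor.* Let $\hat Q_i=0$ and $\hat g_i=1/2-x\operatorname{sgn}(\Sigma_i)$, where $\Sigma_i=\sum_{j\in S_a,\,j\sim i}s_j$. Then $r_g\le x$, and $T_i$ is independent of $(\hat g_i,Y_i)$. The second and fourth moments of $\Sigma_i$ give $\mathbb E|\Sigma_i|\ge\sqrt{n_i/3}\ge n_i/\sqrt{3\Delta}$. Therefore
$$
\mathbb E\hat\psi=\frac1{2n}\sum_i\mathbb E\Big[\Big(\frac1{\hat g_i}-\frac1{1-\hat g_i}\Big)Y_i\Big]=\frac{x}{1/4-x^2}\cdot\frac1{n\Delta}\sum_i\mathbb E|\Sigma_i|\ge2x\ell .
$$

*Third predictor.* Let $\hat g_i=1/2+x$, $\hat Q_i(1)=y$ and $\hat Q_i(0)=0$. Then $\mathbb E\hat\psi=xy/(1/2+x)\ge xy$.

We have $\mathbb E\psi^*=0$, and $\ell\ge0$ for every realization of the scheme. Average over the scheme, apply (B.1), and choose the predictor with the largest absolute bias. This proves the first assertion.

**Step 4 (divergence).** For the first predictor, $\|\Omega\|_F^2\le ny^2/3$. The sum $\sum_is_i\hat Q_i(1)$ consists of $s^\top\Omega Ps$, $s^\top\Omega\eta$, and a jitter term. Their conditional variances are at most $2\|\Omega\|_F^2$, $\|\Omega\|_F^2$ and $\|\Omega\|_F^2$, respectively. So $\sqrt n(\hat\psi-\psi^*)$ has bounded conditional variance.

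By (B.1) and (B.2), with probability at least $p\to1$ its conditional mean has absolute value at least $c''y\sqrt{n/K}\to\infty$. Since $\sqrt n(\psi^*-\psi_n)=O_P(1)$, the second assertion follows. ∎
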